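# Local versus global minimizers of the robust adaptive Lasso in Gaussian logistic regression with mislabelled responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust adaptive LASSO estimators are usually defined as global minimizers of a nonconvex objective. We show that, with mislabelled data, this definition can cost a power of the sample size. We estimate the direction of an $s$-sparse coefficient vector of norm $B\ge1$ in a logistic model with $p\ge\max(n,s^2)$ Gaussian covariates and no intercept. Each label is reversed with a fixed probability $\varepsilon\in(0,1/2)$. When $\Delta=s\log p/n$ is small and $s\ge2$, the minimax rate is $\sqrt{\Delta/B}+\Delta$.

Consider reweighted $\ell_1$-penalized density power divergence fits with parameter $\alpha\in[0,1]$ that start from equal weights, keep $O(s)$ variables and use at most $c\Delta^{-1/2}$ stages. For independent covariates and $p\ge n^C$, global minimization of every stage gives a worst-case error of order at least $\sqrt\Delta$, for every $B$ and every tuning. Suitable local minimizers attain the minimax rate when $\varepsilon$ is below an explicit critical value $\varepsilon_\alpha$. So does a polynomial-time algorithm, for unknown well-conditioned covariance. Above $\varepsilon_\alpha$, the lower bound extends to all such sequences of stationary points of norm at most $c/\Delta$. The critical value is $0$ for the likelihood and $1/2-1/(4\log2)$ for $\alpha=1$.

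## 1. Introduction

The logistic model relates a label $y\in\{-1,1\}$ to covariates $x\in\mathbb R^p$ through
$$\Pr(y=1\mid x)=\sigma(x^T\beta^*),\qquad \sigma(t)=(1+e^{-t})^{-1}.$$
Write $\beta^*=B\theta^*$ with $\|\theta^*\|_2=1$. The direction $\theta^*$ determines the relevant variables and the Bayes classifier. The norm $B$ measures how well the classes are separated. When $p$ exceeds $n$, one assumes that $\theta^*$ has at most $s$ nonzero entries and uses the LASSO penalty (Tibshirani, 1996). Its bias is reduced by reweighting the penalty with a previous fit, once or repeatedly (Zou, 2006; Zou and Li, 2008; Candès et al., 2008; Zhang, 2010).

Wrong labels are common in gene expression data. To resist them, Basu et al. (2021) combined adaptive weights with the density power divergence (DPD) of Basu et al. (1998). Their AW-DPD-LASSO estimator is a global minimizer of the resulting nonconvex objective. Their oracle theory is for clean data, and they leave two questions open: what happens under contamination, and how the DPD parameter $\alpha$ should be chosen. We study both for a contamination scheme used in their simulations, where each label is reversed with probability $\varepsilon$.

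Put $\Delta=s\log p/n$. For Gaussian covariates, no intercept and small $\Delta$, we prove the following.

1. *Global minimization has a root-$n$ barrier.* Let $\varepsilon>0$, let the covariates be independent and let $p\ge n^C$. Take any sequence of globally minimized reweighted fits that starts from equal weights, keeps $O(s)$ variables and has at most $c\Delta^{-1/2}$ stages. Its worst-case error is at least of order $\sqrt\Delta$, a rate that the least squares LASSO already attains. If $s^3\log p\le cn$, the number of stages is unrestricted (Theorem 1).

2. *Local minimization breaks the barrier.* If $\varepsilon$ is below a critical value $\varepsilon_\alpha$, some sequence of $O(\log(1/\Delta))$ sparse local minimizers over a ball has error $O(\sqrt{\Delta/B}+\Delta)$. This rate is minimax for $\varepsilon>0$ and $2\le s\le\sqrt p$. For large $B$ it is the square of the global rate. It is attainable in polynomial time without knowing $B$, $\varepsilon$ or the well-conditioned covariance (Theorem 2, Proposition 3 and Theorem 4).

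3. *The critical value is sharp.* If $\varepsilon>\varepsilon_\alpha$, the barrier in 1 holds for arbitrary stationary points of norm at most $c/\Delta$ (Theorem 1).

The theory of nonconvex robust estimation typically shows that local solutions are as good as the global one (Loh, 2017; Mei et al., 2018). Here some are better by a power of $n$. Olmin and Lindsten (2022) observed empirically that networks trained with robust losses may resist wrong labels only because they stop at local minima. Stojanovic et al. (2022) found the rates of the maximum $\ell_1$-margin classifier, which interpolates the labels. Our lower bound concerns sparse fits that do not interpolate, and it is uniform over the tuning.

For clean data, the role of $B$ was studied by Hsu and Mazumdar (2024), Kuchelmeister and van de Geer (2024) and Chen and Mazumdar (2026). The closest upper bound is that of Matsumoto and Mazumdar (2025). They obtain $\sqrt{\Delta/B}+\Delta$, up to logarithms, for clean labels and identity covariance. Their bound scales with the probability that a label disagrees with the true hyperplane, so it cannot improve on $\sqrt\Delta$ at a fixed $\varepsilon>0$.

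For halfspaces with bounded label noise, which include the limit $B=\infty$, Zhang et al. (2020) obtain fast rates under isotropy by using only points near the current hyperplane, following Awasthi et al. (2017). Diakonikolas et al. (2020) use stationary points of a sigmoid loss for the same noise model. Our upper bound rests on this localization idea and on path following as in Wang et al. (2014).

Section 2 defines the estimators and Section 3 the critical value. Section 4 states the rates and Section 5 gives the algorithm. All proofs are in the appendices.

## 2. Adaptive LASSO paths based on the DPD loss

We write $\|\cdot\|$ for the Euclidean norm and $\theta(\beta)=\beta/\|\beta\|$, with $\theta(0)=0$. Let $\Delta_k=k\log p/n$, so that $\Delta=\Delta_s$. A vector is $k$-sparse if it has at most $k$ nonzero entries.

**(A1)** The vectors $x_1,\dots,x_n$ are independent $N(0,\Sigma)$ in $\mathbb R^p$, where $p\ge n$ and the eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$. The unit vector $\theta^*$ has support $S$ with $|S|\le s$, and $1\le B<\infty$. Labels are drawn from the logistic model and reversed independently with probability $\varepsilon<1/2$. An adversary who sees everything may then reverse at most $\eta n$ labels.

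Our error measure is $\|\theta(\beta)-\theta^*\|$. Under (A1), it has the same order as the probability that $\operatorname{sign}(x^T\beta)$ differs from the Bayes rule.

Up to scaling, the DPD loss of an observation is $\rho(yx^T\beta)$, where, with $\pi=\sigma(t)$,
$$\rho(t)=\frac1{1+\alpha}\Big\{\pi^{1+\alpha}+(1-\pi)^{1+\alpha}-\Big(1+\frac1\alpha\Big)\pi^\alpha+\frac1\alpha\Big\}.$$
Differentiation shows that
$$\rho(t)=\int_t^\infty\psi(z)\,dz,\qquad \psi(t)=\sigma(-t)\,\omega(t),\tag{1}$$
with $\omega=\omega_\alpha=\{\pi(1-\pi)\}^\alpha\{\pi^{1-\alpha}+(1-\pi)^{1-\alpha}\}$. The likelihood, $\alpha=0$, corresponds to $\omega\equiv1$. More generally, we allow any loss (1) with the following property, which $\omega_\alpha$ has for $0<\alpha\le1$.

**(A2)** The function $\omega:\mathbb R\to(0,1]$ is even, twice continuously differentiable and nonincreasing on $[0,\infty)$. For some $c,C>0$, $\omega(t)\le Ce^{-c|t|}$ and $|\omega'|+|\omega''|\le C\omega$.

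Given weights $W_j\ge0$ and a radius $R\in[1,\infty]$, the objective is
$$Q(\beta)=\frac1n\sum_{i=1}^n\rho(y_ix_i^T\beta)+\sum_{j=1}^pW_j|\beta_j|,\qquad \|\beta\|\le R.\tag{2}$$
Basu et al. (2021) take $R=\infty$. The negative gradient of the loss is
$$U_n(\beta)=\frac1n\sum_i\psi(y_ix_i^T\beta)y_ix_i=\frac1{2n}\sum_i\{y_i-\tanh(x_i^T\beta/2)\}\,\omega(x_i^T\beta)\,x_i .$$
A feasible $\beta$ is *stationary* if
$$U_n(\beta)=\xi+\mu\beta,\qquad |\xi_j|\le W_j,\quad \xi_j\beta_j=W_j|\beta_j|,\quad \mu\ge0,\tag{3}$$
with $\mu=0$ unless $\|\beta\|=R$. Every local minimizer is stationary.

A *path* with $M$ stages is a sequence $\beta^{(0)}=0,\beta^{(1)},\dots,\beta^{(M)}$ in which $\beta^{(m)}$ is stationary for an objective (2) whose weights satisfy
$$0\le W_j\le\lambda_m\ \text{ for all }j,\qquad W_j=\lambda_m\ \text{ if }\beta^{(m-1)}_j=0.\tag{4}$$
We allow $\lambda_m=\infty$; an infinite weight forces the coefficient to vanish. The path is $k$-sparse if all its stages are.

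**Remark.** The first stage of a path is the DPD-LASSO. Condition (4) covers Zou's weights, the SCAD weights and every other nonincreasing weight function. The weights, radii and number of stages may depend on the data in any way, and even on $\theta^*$.

## 3. Robustness: the critical mislabelling rate

Define
$$\varepsilon_\omega=\frac{\int_0^\infty t\,\sigma(-t)\,\omega(t)\,dt}{\int_0^\infty t\,\omega(t)\,dt},$$
with $\varepsilon_\omega=0$ for $\omega\equiv1$. Write $\varepsilon_\alpha$ for its value at $\omega_\alpha$. Integration by parts gives $\varepsilon_1=1/2-1/(4\log2)$. Rounded numerical values are as follows.

| $\alpha$ | 0 | 0.1 | 0.3 | 0.5 | 0.7 | 1 |
|---|---|---|---|---|---|---|
| $\varepsilon_\alpha$ | 0 | 0.007 | 0.041 | 0.080 | 0.112 | 0.139 |

Here is an informal explanation. Let $\Sigma=I$, let $B\to\infty$, and let $\phi$ be the standard normal density. The derivative of the population loss along the ray $r\theta^*$ is
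$$-\frac2{r^2}\int_0^\infty\{\sigma(-t)-\varepsilon\}\,t\,\omega(t)\,\phi(t/r)\,dt .$$
If $\varepsilon<\varepsilon_\omega$, the loss pushes the fit outwards. A fit of norm $r$ essentially uses only the observations within $1/r$ of its hyperplane. Its score therefore has variance of order $1/(nr)$, and a penalty level $\sqrt{\Delta_1/r}$ suffices. If $\varepsilon>\varepsilon_\omega$, the norm stays bounded however strong the signal is. This is a form of the implosion discussed by Croux et al. (2002) and Chi and Scott (2014).

A sparse *global* minimizer cannot use such a small penalty. Below the level $c\sqrt{\Delta_1}$, it is cheaper to fit all the labels, including the wrong ones, with irrelevant variables.

**Remark.** The functions $\omega=\{4\pi(1-\pi)\}^g$, $g>0$, from the Beta family of Buja et al. (2005), satisfy (A2). For them $\varepsilon_\omega\to1/2$ as $g\to\infty$. Hence our upper bounds cover every $\varepsilon<1/2$ with a suitable loss.

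## 4. Rates of convergence

We say that variable $j$ *enters* at stage $m$ if $\beta_j^{(m-1)}=0$ and $\beta_j^{(m)}\ne0$.

**Theorem 1.** *Assume (A1) with $\Sigma=I$, $\eta=0$ and $\varepsilon\in(0,1/2)$. Let $\omega$ satisfy (A2), or let $\omega\equiv1$. There are $c_0,c,C>0$, depending only on $\varepsilon$ and $\omega$, with the following property. Suppose $s\le k$, $\Delta_k\le c$ and $p\ge n^C$. Call $j$ weak if $0<|\theta_j^*|\le c_0\sqrt{\Delta_1}$. Consider the $k$-sparse paths in which every stage satisfies at least one of these conditions:*

- **(G)** *$\beta^{(m)}$ is a global minimizer or, more generally, its objective value is within $c$ of the infimum;*
- **(S)** *$\varepsilon>\varepsilon_\omega$ and $\|\beta^{(m)}\|\le c/\Delta_k$, where the norm bound may be dropped if $\omega\equiv1$.*

*With probability at least $1-C/n$, simultaneously for all these paths, at most $Ck\sqrt{\Delta_k}$ weak variables enter at each stage.*

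*In particular, suppose that $\theta^*$ has $s-1\ge1$ coordinates equal to $c_0\sqrt{\Delta_1}$. If $Mk\sqrt{\Delta_k}\le cs$, or if $k^3\log p\le cn$ and $M$ is arbitrary, then on the same event*
$$\|\theta(\beta^{(M)})-\theta^*\|\ge\tfrac12c_0\sqrt\Delta .$$

For $k$ of order $s$, the condition on $M$ allows a number of stages of order $\Delta^{-1/2}$. The bound does not improve as $B$ grows.

For the positive result we use the following weights.

**(A3)** The function $w:[0,\infty)\to[0,1]$ satisfies $w(0)=1$, $w\ge1/2$ on $[0,1]$ and $\sup_tt\,w(t)<\infty$.

Examples are the SCAD weight $w(t)=\min\{1,(a-t)_+/(a-1)\}$ and $w(t)=1/(1+t)$. Put
$$\bar\eta=\eta\sqrt{\log(e/\eta)},\qquad \delta^*=\sqrt{\Delta/B}+\Delta+\bar\eta ,$$
with $\bar\eta=0$ if $\eta=0$. For constants $\delta_0,q,c_R\in(0,1)$, let
$$\delta_m=\delta_0q^{m-1},\qquad\lambda_m=\delta_m/\sqrt s,\qquad R=c_R/(\Delta+\bar\eta).\tag{5}$$

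**Theorem 2.** *Assume (A1)–(A3) and $0\le\varepsilon\le\bar\varepsilon<\varepsilon_\omega$. There are constants $\delta_0,q,c_R,K,c,C$, depending only on $\kappa,\omega,w,\bar\varepsilon$, such that the following holds with probability at least $1-C/n$ whenever $\Delta+\eta\le c$. There is a $Ks$-sparse path with $M\le C\log(1/\Delta)$ stages, tuning (5) and weights*
$$W_j=\lambda_m\,w\big(|\theta_j(\beta^{(m-1)})|/\lambda_m\big),$$
*in which every stage is a local minimizer of (2) and*
$$\|\theta(\beta^{(M)})-\theta^*\|\le C\delta^* .$$

A standard testing argument shows that this rate is optimal, apart from the factor $\sqrt{\log(e/\eta)}$ in the adversarial term.

**Proposition 3.** *Assume (A1) with $\Sigma=I$, $\varepsilon\in(0,1/2)$ and $2\le s\le\sqrt p$. There is $c=c(\varepsilon)>0$ with the following property when $\Delta+\eta\le c$. For every $B\ge1$ and every estimator $\hat\theta$, some $\theta^*$ and some adversary give*
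$$\Pr\big\{\|\hat\theta-\theta^*\|\ge c(\sqrt{\Delta/B}+\Delta+\eta)\big\}\ge1/3 .$$

**Remark.** The two theorems can be applied to the same sample. Take $\Sigma=I$, $\eta=0$, $0<\varepsilon<\varepsilon_\omega$, $p\ge n^C$, a small $\Delta$, $B\ge1/\Delta$, and the vector $\theta^*$ of Theorem 1. The path of Theorem 2 has error $O(\Delta)$. Every path of global minimizers with the same sparsity bound and length has error at least $c\sqrt\Delta$. At some stage, the accurate path therefore misses the global minimum by a positive constant.

## 5. Computational algorithm

The stages need not be solved exactly. One line search and one proximal gradient step per stage give the same rate. Let $X$ be the design matrix, and put
$$E(r)=\sqrt{\Delta/(1+r)}+\bar\eta,\qquad \operatorname{soft}(v,W)_j=\operatorname{sign}(v_j)(|v_j|-W_j)_+ .$$
For a unit vector $u$, let
$$F(r)=U_n(ru)^Tu-\sum_jW_j|u_j|=-\frac{d}{dr}Q(ru).$$
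Call $r\in[0,R]$ *admissible* if $|F(r)|\le n^{-3}$, or if $r=R$ and $F(R)\ge0$. If $F(0)>0$, bisection finds such an $r$.

**Algorithm 1** (with tuning (5) and constants $\nu,C_*,C_L$).

1. Minimize $\|y-X\gamma\|^2/(2n)+C_L\sqrt{\Delta_1}\|\gamma\|_1$. Keep the $s$ entries of largest absolute value and normalize to obtain $u$. Set $m=1$.
2. Set $W_j=\lambda_mw(|u_j|/\lambda_m)$ and find an admissible $r$.
3. If $\delta_m<C_*E(r)$, return $u$.
4. Replace $u$ by $\theta\big(\operatorname{soft}(u+\nu U_n(ru),\nu W)\big)$, increase $m$ by one and go to step 2.

**Theorem 4.** *Under the assumptions of Theorem 2, the constants can be chosen, depending only on $\kappa,\omega,w,\bar\varepsilon$, so that the following holds with probability at least $1-C/n$. Algorithm 1 stops within $C\log(1/\Delta)$ iterations and returns $u$ with $\|u-\theta^*\|\le C\delta^*$.*

Each iteration needs one gradient and $O(\log n)$ evaluations of $F$. The algorithm uses the upper bounds $s$, $\eta$, $\kappa$ and $\bar\varepsilon$, but not $B$, $\varepsilon$ or $\Sigma$.

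## 6. Concluding remarks

In the model studied here, a sparse adaptive DPD-LASSO path of moderate length can exploit a strong signal in the worst case only if $\varepsilon\le\varepsilon_\alpha$ and some stage is not minimized globally. This gives a criterion for $\alpha$: choose it so that $\varepsilon_\alpha$ exceeds the anticipated mislabelling rate. The range $[0.3,0.5]$, recommended empirically by Basu et al. (2021), corresponds to rates of about 4% to 8%.

We have not treated an intercept, non-Gaussian covariates, leverage points or the boundary case $\varepsilon=\varepsilon_\omega$. Theorem 1 does not cover dense intermediate fits, or an external initial estimator that already contains the weak variables.

## Appendix A. Calculation of the population score

From now on, $c$ and $C$ are positive constants that may change from line to line. They depend only on the quantities allowed in the theorem being proved.

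Let $U$ be the expectation of $U_n$ before the adversary acts, and let $\tau=1-2\varepsilon$. Fix a unit vector $u$ and $r\ge0$. With $\|v\|_\Sigma^2=v^T\Sigma v$, put
$$\varrho=\|u\|_\Sigma,\quad \bar u=u/\varrho,\quad \bar r=r\varrho,\quad \bar\theta=\theta^*/\|\theta^*\|_\Sigma,\quad \bar B=B\|\theta^*\|_\Sigma .$$
Define $\vartheta\in[0,\pi]$ by $\cos\vartheta=\bar u^T\Sigma\bar\theta$, and let
$$h=\min(B,1/\sin\vartheta),\qquad A=U(ru)^Tu .$$

**Lemma 5.** *Under (A1) and (A2), there is $C_2\ge1$ such that the following hold.*

*(a) $|A|\le C/(1+r)^2$. If $r\ge C_2h$, then $A\le-c/r^2$.*

*(b) If $\varepsilon\le\bar\varepsilon<\varepsilon_\omega$, $\cos\vartheta\ge1/2$ and $r\le ch$, then $A\ge c/(1+r)^2$.*

*(c) If $\varepsilon>\varepsilon_\omega$ and $r\ge C$, then $A\le-c/r^2$.*

*(d) If $\cos\vartheta\le0$, then $A\le-cr/(1+r)^3$.*

*(e) For some $a\in(0,1]$ and $b=a\cos\vartheta-A/\varrho$,*
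$$U(ru)=a\Sigma(\bar\theta-\bar u\cos\vartheta)+(A/\varrho)\Sigma\bar u=a\Sigma\bar\theta-b\Sigma\bar u .$$
*Here $a\ge c$ if $r\le C_2h$. Also $b\ge0$ if $\cos\vartheta\ge0$ or $r\le c$.*

*If $\omega\equiv1$, the identity in (e) holds with $a\ge c$ and $b\ge0$ for all $r$ and $u$.*

*Proof.* Let $Z=x^T\bar u$ and $Z^*=x^T\bar\theta$. Then $\mathbb E(y\mid x)=g(Z^*)$, where $g(z)=\tau\tanh(\bar Bz/2)$. Let $G$ be standard normal and let $\Lambda$ be an independent standard logistic variable. Since $\tanh(t/2)=\mathbb E\operatorname{sign}(t+\Lambda)$,
$$\bar g(z):=\mathbb E(y\mid Z=z)=\tau\,\mathbb E\operatorname{sign}(z\cos\vartheta+V),\qquad V=G\sin\vartheta+\Lambda/\bar B .$$
The variable $V$ is symmetric, has density at most $Ch$ and satisfies $\mathbb E|V|\le C/h$. Thus $\bar g$ is odd and, for $z>0$,
$$\bar g(z)\le\min(\tau,Chz),\qquad \bar g(z)\ge\tau-\frac C{hz}\ \text{ if }\cos\vartheta\ge\tfrac12 .\tag{6}$$
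Moreover,
$$A=\frac\varrho2\,\mathbb E\big[\{\bar g(Z)-\tanh(\bar rZ/2)\}\omega(\bar rZ)Z\big]=\frac{\varrho}{\bar r^2}\int_0^\infty\{\bar g(t/\bar r)-\tanh(t/2)\}\,t\,\omega(t)\phi(t/\bar r)\,dt,\tag{7}$$
where the second form requires $r>0$.

(a) The first bound follows from (7). For $r\ge1$, (6) bounds the integral above by $Ch/r-c$.

(b) At $r=0$ we have $A\ge c$, by (6) and $z\bar g(z)\ge0$. Since $|\partial A/\partial r|\le C$, the claim holds for $r\le r_0$, where $r_0$ is a small constant.

Let $r\ge r_0$, and assume without loss that $\bar\varepsilon>0$. The function $1-2\bar\varepsilon-\tanh(t/2)=2\{\sigma(-t)-\bar\varepsilon\}$ changes sign once, from positive to negative, at some $t_0$. As $\phi$ decreases on $[0,\infty)$, (6) shows that the integral in (7) is at least
$$2\phi(t_0/\bar r)(\varepsilon_\omega-\bar\varepsilon)\int_0^\infty t\,\omega(t)\,dt-Cr/h\ \ge\ c-Cr/h .$$

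(c) Replace $\bar g$ by its upper bound $\tau$. The integral then tends to $2\phi(0)(\varepsilon_\omega-\varepsilon)\int_0^\infty t\omega(t)\,dt<0$ as $r\to\infty$.

(d) Here $z\bar g(z)\le0$, and the remaining term of (7) is at most $-c\min(r,r^{-2})$.

(e) Conditioning $x$ on $(Z,Z^*)$ and integrating by parts in the direction orthogonal to $Z$ gives the identity, with
$$a=\tfrac12\mathbb E[g'(Z^*)\omega(\bar rZ)]=\tau\,\mathbb E\big[\phi(\Lambda/\bar B)\,\omega\big(\bar r\{\Lambda\cos\vartheta/\bar B+G\sin\vartheta\}\big)\big].$$
Restricting to $|\Lambda|,|G|\le1$ gives the lower bound on $a$. Next, $\mathbb E[\bar g'(Z)\omega(\bar rZ)]=2a\cos\vartheta$. Integration by parts in (7) therefore gives
$$b=\tfrac12\mathbb E[\tanh(\bar rZ/2)\omega(\bar rZ)Z]-\tfrac12\bar r\,\mathbb E[\bar g(Z)\omega'(\bar rZ)].$$
If $\cos\vartheta\ge0$ or $\omega\equiv1$, then $\bar g\omega'\le0$, so $b\ge0$. For small $r$, the first term is at least $cr$ and the second is $O(r^2)$. ∎

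## Appendix B. Auxiliary lemmas

Put $D=U_n-U$.

**Lemma 6.** *Assume (A1), (A2) and $\Delta_k\le1$, and let $e(r)=\sqrt{\Delta_k/(1+r)}+\Delta_k+\bar\eta$. With probability at least $1-C/n$, for all $2k$-sparse unit vectors $u,v,v'$ and all $0\le r\le n$:*

*(i) $|D(ru)^Tv|\le Ce(r)$;*

*(ii) $|D(ru)^Tu|\le Ce(r)/(1+r)$;*

*(iii) $n^{-1}\sum_i\omega(rx_i^Tu)\{1+(x_i^Tv)^2\}\le C\{(1+r)^{-1}+\Delta_k\}$, and this also holds for $r>n$;*

*(iv) if $\eta=0$, then $|v^T\nabla D(ru)v'|\le Ce(r)$.*

*The constant $C$ does not depend on $k$. For $\omega\equiv1$ and $\eta=0$, the bounds hold on any fixed range $r\le r_1$, with $C$ depending on $r_1$.*

*Proof.* First let $\eta=0$. Consider the uncentred summands in (i), (iii) and (iv), and $1+r$ times the summand in (ii). Each is bounded in absolute value by
$$H=Ce^{-cr|x^Tu|}\{1+(x^Tu)^2+(x^Tv)^2+(x^Tv')^2\}.$$
Conditioning on $x^Tu$ gives $\mathbb EH^l\le l!\,C^l/(1+r)$ for all $l\ge1$. By Bernstein's inequality, each average is within $C\{\sqrt{t/(n(1+r))}+t/n\}$ of its mean, with probability at least $1-2e^{-t}$.

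The event $\max_i\|x_i\|\le p$ has probability at least $1-C/n$. On it, the averages and their means are $p^C$-Lipschitz in $(r,u,v,v')$. For any fixed $C'$, a net of mesh $p^{-C'}$ has logarithmic size $O(k\log p)$. Taking $t=Ck\log p$ proves the bounds. Monotonicity of $\omega$ extends (iii) to $r>n$. For $\omega\equiv1$ and $r\le r_1$, omit the exponential factor in $H$.

Reversing the labels in a set $O$ changes $U_n(ru)^Tv$ by at most $n^{-1}\sum_{i\in O}\omega(rx_i^Tu)|x_i^Tv|$. A Gaussian union bound over $O$, the signs of the summands and a net of sparse vectors gives, uniformly over $|O|\le\eta n$,
$$\frac1n\sum_{i\in O}|x_i^Tv|\le C\sqrt{\eta\{\eta\log(e/\eta)+\Delta_k\}}\le C(\bar\eta+\Delta_k).$$
This proves (i), and also (ii) for $r\le1$. For $r>1$, use $\omega(rt)|t|\le C/r$. ∎

Part (i) of the next lemma is a form of the quotient property of Gaussian matrices (Wojtaszczyk, 2010). We write $X_j$ for the $j$th column of $X$.

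**Lemma 7.** *In the setting of Theorem 1, fix $n$ disjoint blocks of $\lfloor p/n\rfloor$ columns. With probability at least $1-C/n$:*

*(i) $\max_{j\in T}|X_j^Tz|\ge\frac14\sqrt{\log p}\,\|z\|$ for every block $T$ and every $z\in\mathbb R^n$;*

*(ii) $n^{-1}\sum_i\rho(y_ix_i^T\beta)\ge\rho(0)\varepsilon/2$ for every $k$-sparse $\beta$;*

*(iii) $|D_j(r\theta^*)|\le C\sqrt{\log n/n}$ for all $j\in S$ and $|r|\le n$.*

*Proof.* (i) We may assume that $p\ge n^4$ and that $p$ is large. Fix a unit vector $z$. Each $|X_j^Tz|$ exceeds $\frac12\sqrt{\log p}$ with probability at least $2p^{-1/4}$. The probability that no column of a given block does so is at most $\exp(-\sqrt p)$. Take a union over the blocks and over a $p^{-1}$-net of the sphere, which has at most $(3p)^n$ points. On the event $\max_j\|X_j\|\le p$, passing from the net to the sphere costs at most $1$.

(ii) Given $x$, each label has probability at least $\varepsilon$. Hence $\Pr(yx^T\beta\le0)\ge\varepsilon$. Sparse halfspaces have logarithmic shatter coefficient $O(k\log p)$. By the Vapnik–Chervonenkis inequality, the empirical frequency is at least $\varepsilon-C\sqrt{\Delta_k}\ge\varepsilon/2$ for all $k$-sparse $\beta$.

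(iii) The summands are bounded by $|x_{ij}|$, so they are sub-Gaussian. With probability at least $1-C/n$, they are all $C\log n$-Lipschitz in $r$. Take a union over $j\in S$ and a grid of mesh $1/n$. ∎

Let $P$ be the orthogonal projection onto $(\theta^*)^\perp$. For constants $C_1$ and $K$, define
$$\mathcal U_\delta=\{u:\ \|u\|=1,\ u\text{ is }Ks\text{-sparse},\ u^T\theta^*\ge0,\ \|Pu\|\le C_1\delta\}.$$
Every $u\in\mathcal U_\delta$ satisfies $\|u-\theta^*\|\le\sqrt2C_1\delta$.

Since $|\psi'|\le C\omega$, Lemma 6(iii) bounds the second derivative of the empirical loss, at $2k$-sparse points $\beta$ and in $2k$-sparse unit directions, by
$$C_H\{(1+\|\beta\|)^{-1}+\Delta_k\}.\tag{8}$$
Here $C_H$ does not depend on $k$. We fix $\nu=\min\{\kappa^{-3/2},1/(6C_H)\}$.

**Lemma 8.** *Under the assumptions of Theorem 2, there are constants $C_1,K,\delta_0,c_R$, $q\in(1/2,1)$ and $C_*\ge2$ such that the following holds on the event of Lemma 6 with $k=Ks$. Let $\Delta+\bar\eta\le\delta\le\delta_0$ and $\lambda=\delta/\sqrt s$. Let $u\in\mathcal U_\delta$, $\tilde u\in\mathcal U_\delta\cup\{0\}$ and $W_j=\lambda w(|\tilde u_j|/\lambda)$. Then $F(0)>0$, and every admissible $r$ has these properties.*

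*(i) If $\tilde u\ne0$, then $1+r\ge c\min(B,1/\delta)$.*

*(ii) Suppose $\delta\ge C_*E(r)$. Put $v=u+\nu U_n(ru)$, $z=\operatorname{soft}(v,\nu W)$ and $T=S\cup\{j:|v_j|\ge\nu W_j\}$. Then $|T|\le Ks$, $\|z-u\|\le1/2$ and $\theta(z)\in\mathcal U_{q\delta}$.*

*Proof.* We choose $C_1,q,K$ first, as specified below. We then take $\delta_0$ and $c_R$ small and $C_*$ large. Finally we require $\Delta+\eta$ to be small, so that in particular $R\ge1$. Constants that depend on $K$ or $C_1$ are written $C_K$.

*The line search.* For small $\delta_0$ we have $\cos\vartheta\ge1/2$ and $\sin\vartheta\le\kappa\|Pu\|$. Let $\Pi=\sum_jW_j|u_j|$. Then
$$\Pi\le\lambda\big(\sqrt s+\sqrt{Ks}\,\|Pu\|\big)\le2\delta .$$
If $\tilde u\neq0$, (A3) gives the better bound
$$\Pi\le\sum_jW_j|\tilde u_j|+\lambda\|u-\tilde u\|_1\le C_K\delta^2 .$$
For $r\le R$, Lemma 6(ii) gives $|D(ru)^Tu|\le C_K\sqrt{c_R}/(1+r)^2$. For small $c_R$, Lemma 5(a) and (b) therefore yield
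$$F(r)\le-\frac c{r^2}\ \text{ if }r\ge C_2h,\qquad F(r)\ge\frac c{(1+r)^2}-\Pi\ \text{ if }r\le ch .$$
In particular $F(0)>0$. Since $R\le c_Rn$, an admissible $r$ satisfies $r\le C_2h$.

If $\tilde u\ne0$, an admissible $r$ also satisfies $r\ge ch$, or $r=R$, or $(1+r)^{-2}\le C_K\delta^2$. This proves (i), because $h\ge\min(B,1/\delta)/C_K$ and $R\ge c_R/\delta$.

*The population step.* Assume $\delta\ge C_*E(r)$. For large $C_*$, Lemma 6(i) gives
$$\|D(ru)_J\|\le\delta\quad\text{whenever }|J|\le Ks.\tag{9}$$
If $|F(r)|\le n^{-3}$, then $|A|\le\Pi+\delta+n^{-3}\le4\delta$. If $r=R$, then $|A|\le C/R^2\le\delta$, because $\Delta+\bar\eta$ is small.

Let $\Gamma=\Sigma-\Sigma\bar\theta\bar\theta^T\Sigma$. Then $x^T\Gamma x=\min_t\|x-t\theta^*\|_\Sigma^2$. Thus $\Gamma\theta^*=0$, and the eigenvalues of $\Gamma$ on $(\theta^*)^\perp$ lie in $[1/\kappa,\kappa]$. Lemma 5(e) can be rewritten as
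$$U(ru)=-(a\cos\vartheta/\varrho)\,\Gamma u+a\sin^2\vartheta\,\Sigma\bar\theta+(A/\varrho)\Sigma\bar u .$$
The coefficient $a\cos\vartheta/\varrho$ lies in $[c,\sqrt\kappa]$, since $r\le C_2h$. Also $\sin^2\vartheta\le\delta$ for small $\delta_0$. Hence $\bar v=u+\nu U(ru)$ satisfies
$$\|P\bar v\|\le(1-\zeta)C_1\delta+C_0\delta,\qquad \chi:=\bar v^T\theta^*=1+O(C_K\delta),$$
where $\zeta\in(0,1)$ and $C_0$ do not depend on $C_1$ or $K$. We choose
$$C_1=2(C_0+2)/\zeta,\qquad q=1-\zeta/4,\qquad K=\lceil2+5C_1^2/\nu^2\rceil .$$
Then $\|P\bar v\|+2\delta\le(1-\zeta/2)C_1\delta$.

*Sparsity.* If $j\in T\setminus S$, then $|\tilde u_j|>\lambda$ or $|v_j|\ge\nu\lambda/2$. There are at most $\|P\tilde u\|^2/\lambda^2\le C_1^2s$ indices of the first kind. Let $J$ be a set of at most $Ks$ indices of the second kind. By (9),
$$\tfrac12\nu\lambda\sqrt{|J|}\le\|v_J\|\le\|P\bar v\|+\delta\le C_1\delta .$$
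So $|J|\le4C_1^2s/\nu^2<Ks$, and the same bound must hold for the set of all indices of the second kind. Thus $|T|\le Ks$.

*Contraction.* The vector $z$ is supported in $T$. Thresholding shrinks the coordinates outside $S$ towards zero and moves those in $S$ by at most $\nu\lambda$. By (9),
$$\|z-\chi\theta^*\|\le\|(v-\chi\theta^*)_T\|+\nu\lambda\sqrt s\le\|P\bar v\|+2\delta\le(1-\zeta/2)C_1\delta .$$
For small $\delta_0$, this gives $\|z-u\|\le1/2$, $z^T\theta^*>0$ and $\|P\theta(z)\|\le\|z-\chi\theta^*\|/\chi\le qC_1\delta$. ∎

For $\eta=0$, the next bound is of the type proved by Plan and Vershynin (2016).

**Lemma 9.** *Assume (A1), $\varepsilon\le\bar\varepsilon<1/2$ and $\Delta+\eta\le c$. For a large constant $C_L$, with probability at least $1-C/n$, step 1 of Algorithm 1 gives $\|u-\theta^*\|\le C(\sqrt\Delta+\sqrt\eta)$.*

*Proof.* Let $y^\circ$ be the labels before the adversary acts. Gaussian integration by parts gives $\mathbb E(y^\circ x)=\Sigma\gamma^*$, where $\gamma^*=2\tau\,\mathbb E\phi(\Lambda/\bar B)\,\bar\theta$ has norm between $c$ and $C$. Put $\lambda=C_L\sqrt{\Delta_1}$. By Bernstein's inequality, $\|X^T(y^\circ-X\gamma^*)\|_\infty\le n\lambda/2$ with the stated probability.

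Let $d$ be the LASSO solution minus $\gamma^*$. Comparing objective values and using $\|y-y^\circ\|^2\le4\eta n$ gives
$$\frac{\|Xd\|^2}{4n}+\frac\lambda2\|d\|_1\le2\lambda\sqrt s\,\|d\|+4\eta .$$
By Theorem 1 of Raskutti et al. (2010), with probability at least $1-Ce^{-cn}$, every $d\in\mathbb R^p$ satisfies $\|d\|\le C(\|Xd\|/\sqrt n+\sqrt{\Delta_1}\|d\|_1)$. Together these inequalities give $\|d\|\le C(\sqrt\Delta+\sqrt\eta)$. Keeping the $s$ largest entries at most doubles the error, and normalizing multiplies it by at most a constant. ∎

## Appendix C. Proofs of the main results

### Proof of Theorem 1

Work on the events of Lemmas 6 and 7, which do not depend on the path. Fix a stage, and write $\lambda=\lambda_m$ and $\beta=\beta^{(m)}=ru$ with $\|u\|=1$. We may assume $\lambda<\infty$ and $r>0$, since otherwise no variable enters.

We first treat $\omega$ satisfying (A2). By (3), $U_n(\beta)^Tu\ge0$. Lemma 6(ii) then gives
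$$A\ge-C\sqrt{\Delta_k}\,(1+r)^{-3/2}\qquad\text{if }(1+r)\Delta_k\le1.\tag{10}$$

*Step 1: $\lambda\ge c_1\sqrt{\Delta_1}$ for a constant $c_1>0$.*

Suppose (G) holds, with tolerance at most $\rho(0)\varepsilon/8$. Choose $t_1$ with $\rho(t_1)\le\rho(0)\varepsilon/4$. By Lemma 7(i) and linear programming duality, each block supports a vector $\gamma$ with $X\gamma=t_1y$ and $\|\gamma\|_1\le4t_1/\sqrt{\Delta_1}$.

Let $\beta^\circ$ be the average of these $n$ vectors. It satisfies the same equation and the same $\ell_1$ bound. The blocks are disjoint, so $\|\beta^\circ\|\le4t_1/\sqrt{\log p}\le1$ and $\beta^\circ$ is feasible. By Lemma 7(ii),
$$\tfrac12\rho(0)\varepsilon\le Q(\beta)\le Q(\beta^\circ)+\tfrac18\rho(0)\varepsilon\le\tfrac38\rho(0)\varepsilon+4t_1\lambda/\sqrt{\Delta_1},$$
which proves the claim.

Suppose instead that (S) holds. Then (10) and Lemma 5(c) give $r\le C$. By Lemma 6(iii) at the origin, at least half of the $|x_i^Tu|$ are at most $C$. So the vector with entries $z_i=y_i\psi(y_ix_i^T\beta)$ has $\|z\|\ge c\sqrt n$. Since $k<n$, some block avoids the support of $\beta$. On that block, (3) gives $|X_j^Tz|\le n\lambda$. Lemma 7(i) now proves the claim.

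Set $c_0=c_1/4$. Let $J$ be the set of weak variables that enter at this stage, and let $N=|J|$. We suppose that $N>C_3k\sqrt{\Delta_k}$, where $C_3\ge1$ is large, and derive a contradiction. Let $v$ have entries $\operatorname{sign}(\beta_j)/\sqrt N$ on $J$ and zero elsewhere. By (3) and (4),
$$U_n(\beta)^Tv\ge\lambda\sqrt N\ge c_1\sqrt{N\Delta_k/k}\ge c_1\Delta_k^{3/4}.\tag{11}$$

*Step 2: $U(\beta)=a\theta^*-bu$ with $c\le a\le1$ and $b\ge0$.*

By Lemma 6(iii), the left side of (11) is at most $C\{(1+r)^{-1}+\Delta_k\}$. Therefore $(1+r)\Delta_k\le C\Delta_k^{1/4}$, which is small. In particular $r\le n$, and (10) applies. With Lemma 5(a) it gives $r\le C_2h$. If $\cos\vartheta<0$, then (10) and Lemma 5(d) give $r\le C\sqrt{\Delta_k}$. The claim follows from Lemma 5(e).

*Step 3: $1+r\le Ck/N$.*

Since $u^Tv\ge0$, Step 2 gives
$$U(\beta)^Tv\le\|\theta_J^*\|\le c_0\sqrt{N\Delta_1}\le\tfrac14\lambda\sqrt N .$$
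Hence, by (11),
$$D(\beta)^Tv\ge\tfrac34\lambda\sqrt N.\tag{12}$$
By Lemma 6(i), the left side is at most $C\sqrt{\Delta_k/(1+r)}$. Step 1 now gives the claim.

*Step 4: comparison with the true direction.*

The vector $v'=\theta^*-u\cos\vartheta$ is $2k$-sparse, is orthogonal to $u$ and has norm $\sin\vartheta$. By Step 2, (3) and Lemma 6(i),
$$a\sin^2\vartheta=U(\beta)^Tv'\le\big(\lambda\sqrt{2k}+C\sqrt{\Delta_k}\big)\sin\vartheta .$$
With Step 1, this gives $\sin\vartheta\le C\lambda\sqrt k$.

Let $\beta'$ be the nearer of $\pm r\theta^*$ to $\beta$. Then $\|\beta-\beta'\|\le Cr\lambda\sqrt k$. Every point between $\beta'$ and $\beta$ is $2k$-sparse and has norm at least $r/\sqrt2$. Integrating Lemma 6(iv) along this segment and using Step 3,
$$|\{D(\beta)-D(\beta')\}^Tv|\le C\lambda\sqrt{kr\Delta_k}\le C\,\frac{k\sqrt{\Delta_k}}N\,\lambda\sqrt N\le\tfrac14\lambda\sqrt N$$
for large $C_3$. Moreover, $J\subseteq S$ and $\log p\ge C\log n$. So Lemma 7(iii) and Step 1 give
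$$|D(\beta')^Tv|\le C\sqrt{N\log n/n}\le\tfrac14\lambda\sqrt N .$$
These two bounds contradict (12). Hence $N\le C_3k\sqrt{\Delta_k}$.

*The likelihood.* If $\omega\equiv1$, then $A\le\frac12\mathbb E[\{\tau-\tanh(r|Z|/2)\}|Z|]$, and the right side tends to $-\varepsilon\,\mathbb E|Z|$ as $r\to\infty$. By Lemma 6, there is a constant $r_1$ such that $U_n(r_1u)^Tu<0$ for all $k$-sparse unit vectors $u$. By convexity, $U_n(ru)^Tu$ is nonincreasing in $r$. So every $k$-sparse stationary point has $r<r_1$. Step 1 now follows as under (S), and Step 2 follows from the last sentence of Lemma 5. Steps 3 and 4 are unchanged.

*The error bound.* If $k^3\log p\le cn$, then $C_3k\sqrt{\Delta_k}<1$ and no weak variable ever enters. If $Mk\sqrt{\Delta_k}\le cs$, at most $s/4$ enter in total. In both cases $\beta^{(M)}$ vanishes on at least $s/4$ coordinates where $\theta^*_j=c_0\sqrt{\Delta_1}$. ∎

### Proof of Theorem 2

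Work on the event of Lemma 8. Let $M$ be the last index with $\delta_M\ge C_4\delta^*$, where $C_4$ is a large constant. For small $\Delta+\eta$ we have $1\le M\le C\log(1/\Delta)$. We construct, by induction, local minimizers with $\theta(\beta^{(m)})\in\mathcal U_{q\delta_m}$. The case $m=M$ proves the theorem.

Let $\delta=\delta_m$ and $\tilde u=\theta(\beta^{(m-1)})$, so that $\tilde u\in\mathcal U_\delta\cup\{0\}$. Let $\beta=ru$ minimize the stage objective $Q$ over the compact set
$$\Omega=\{ru:\ u\in\mathcal U_\delta,\ 0\le r\le R\}.$$
Since $F(0)>0$, the value $r$ is positive and admissible.

We check that $\delta\ge C_*E(r)$. For $m=1$, this holds because $E(r)\le\sqrt\Delta+\bar\eta$ is small. For $m>1$, Lemma 8(i) gives
$$E(r)\le C\big(\sqrt{\Delta/B}+\sqrt{\Delta\delta}+\bar\eta\big),\tag{13}$$
which is at most $\delta/C_*$ for large $C_4$. So Lemma 8(ii) applies.

Let $\beta^+$ be the projection of $rz$ onto the ball of radius $R$. Then $\beta^+\in\Omega$ and $\|\beta^+-\beta\|\le r/2$. Moreover, $\beta^+$ minimizes
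$$\gamma\mapsto-U_n(\beta)^T(\gamma-\beta)+\frac{\|\gamma-\beta\|^2}{2\nu r}+\sum_jW_j|\gamma_j|$$
over the ball. We may assume $r\Delta_{Ks}\le Kc_R\le1$. By (8), the second derivative of the loss between $\beta$ and $\beta^+$ is then at most $3C_H/r\le1/(2\nu r)$. Thus
$$Q(\beta^+)\le Q(\beta)-\frac{\|\beta^+-\beta\|^2}{4\nu r},$$
and minimality on $\Omega$ forces $\beta^+=\beta$. It follows that $u=\theta(z)\in\mathcal U_{q\delta}$ and that $\beta$ is supported in $T$. It also follows that $|U_{n,j}(\beta)|<W_j$ for every $j\notin T$.

Now let $\gamma$ be any point of the ball sufficiently close to $\beta$. By these strict inequalities, setting its coordinates outside $T$ to zero does not increase $Q$. The resulting vector lies in $\Omega$, because $|T|\le Ks$ and $q<1$. Hence $Q(\gamma)\ge Q(\beta)$, and we take $\beta^{(m)}=\beta$. ∎

### Proof of Proposition 3

Let $\theta,\theta'$ be unit vectors at distance at most $2t$, where $t\le1/2$. Write $x^T\theta=Z_1+Z_2$ and $x^T\theta'=Z_1-Z_2$. The variables $Z_1$ and $Z_2$ are independent, $Z_1$ has bounded density, and $\mathbb EZ_2^2\le t^2$. The function $g(z)=\tau\tanh(Bz/2)$ satisfies $\int g'\le2$ and $\int (g')^2\le CB$. Integrating over $Z_1$ first gives
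$$\mathbb E|g(x^T\theta)-g(x^T\theta')|\le Ct,\qquad \mathbb E\{g(x^T\theta)-g(x^T\theta')\}^2\le C\min(Bt^2,t).\tag{14}$$
All label probabilities lie in $[\varepsilon,1-\varepsilon]$. So the Kullback–Leibler divergence between the two samples is at most $Cn\min(Bt^2,t)$.

Take $s-1$ disjoint groups of $\lfloor\sqrt p\rfloor$ coordinates in $\{2,\dots,p\}$. Consider the unit vectors $v$ with one entry $1/\sqrt{s-1}$ in each group. The Gilbert–Varshamov bound gives $\exp(cs\log p)$ such vectors with mutual distances at least $1$. Apply Fano's inequality to the directions $\sqrt{1-t^2}\,e_1+tv$, with $t=c\max(\sqrt{\Delta/B},\Delta)$. For one of them, the error is at least $t/2$ with probability at least $1/2$.

Next take two sparse directions at distance $c\eta$. By (14) and Markov's inequality, their samples can be coupled so that the covariates agree and, with probability at least $3/4$, at most $\eta n$ labels differ. On this event the adversary turns the first sample into the second. For one of the two directions, the error is therefore at least $c\eta/2$ with probability at least $3/8$. Using the larger of the two bounds proves the result. ∎

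### Proof of Theorem 4

By Lemma 9, the initial vector lies in $\mathcal U_{\delta_1}$ when $\Delta+\eta$ is small. Suppose that iteration $m$ starts with $u\in\mathcal U_{\delta_m}$ and $\delta_m\ge\Delta+\bar\eta$. Apply Lemma 8 with $\tilde u=u$. We have $F(0)>0$, and $F$ is $C$-Lipschitz by (8). So bisection finds an admissible $r$ in $O(\log n)$ steps.

If the algorithm does not stop, Lemma 8(ii) puts the next iterate in $\mathcal U_{\delta_{m+1}}$. Also $E(r)\ge\Delta+\bar\eta$ for $r\le R$, so
$$\delta_{m+1}\ge qC_*(\Delta+\bar\eta)\ge\Delta+\bar\eta .$$
The induction therefore continues, and the algorithm stops within $C\log(1/\Delta)$ iterations.

When it stops, $\delta_m<C_*E(r)$, and (13) holds with $\delta=\delta_m$. Hence $\delta_m\le C\delta^*$ and $\|u-\theta^*\|\le\sqrt2C_1\delta_m\le C\delta^*$. ∎
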